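# A Short Hardness Proof for Inferences in Polytree-Shaped Semi-Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-qualitative probabilistic networks (SQPNs) are Bayesian networks in which some tables are known only through inequalities. The main theorem of de Campos and Cozman (2013) states that deciding the sign of an influence is coNP-complete in binary polytree SQPNs with multiple observations. Their reduction uses irrational parameters, error and gap estimates, and three approximation lemmas. We replace it with an exact rational reduction whose analysis is one identity, and which needs only two parents per node. We also find that membership in coNP requires a hypothesis that the original proof leaves unstated. We prove completeness for all polytrees when the unknown probabilities have polynomially many bits, and for arbitrary real probabilities under a condition on the observations. We do not prove membership with neither hypothesis. In that case we show that the published certificate can be exponentially long, and that any proof would place the square-root sum problem in coNP.

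## Introduction

Qualitative probabilistic networks describe the dependence of a variable on its parents by signs instead of numbers (Wellman 1990). Semi-qualitative networks admit both kinds of assessment (Parsons and Dohnal 1993; Renooij and van der Gaag 2002). Inference in them is $\mathsf{NP}^{\mathsf{PP}}$-hard for general graphs (de Campos and Cozman 2005). For polytrees, de Campos and Cozman (2013) give an efficient algorithm for one observation, which we do not revisit, and state coNP-completeness for multiple observations (their Theorem 11).

Theirs is the only earlier proof of that theorem known to us. It reduces from `PARTITION` and turns sums into products with parameters of the form $2^{-a}$, which must then be rounded without changing the answer. Hardness proofs for credal networks follow the same route (Mauá et al. 2013).

We keep the plan of de Campos and Cozman. Ambiguous roots select a subset, the posterior and prior of one node give a product and its square, and a final node with an observed parent combines them into a concave quadratic. We make three changes. First, we start from `SUBSET-PRODUCT`, so all parameters are rational; product problems have been used in a similar way for Markov decision processes (Raskin and Sankur 2014). Second, we obtain the square exactly, by tossing two identical coins and observing one. Third, we choose the quadratic to be positive at a single integer, so there is no gap to estimate.

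This proves the hardness claim in full. For membership we prove what the original argument supports, and we show what obstructs the unrestricted claim.

## Semi-Qualitative Probabilistic Networks

All variables take values in $\{0,1\}$. We write $z^1$ and $z^0$ for the events $Z=1$ and $Z=0$. The *table* of a node $Z$ lists $P(z^1|\pi)$ for each configuration $\pi$ of its parents.

Qualitative assessments constrain a table. An *influence* of a parent $A$ on $Z$ requires
$$P(z^1|a^1,\mathbf{w})-P(z^1|a^0,\mathbf{w})$$
to be nonnegative, nonpositive or zero for all configurations $\mathbf{w}$ of the remaining parents. An *additive synergy* of parents $A$ and $B$ requires the same of
$$P(z^1|a^1,b^1,\mathbf{w})+P(z^1|a^0,b^0,\mathbf{w})-P(z^1|a^1,b^0,\mathbf{w})-P(z^1|a^0,b^1,\mathbf{w}).$$
An ambiguous sign imposes no constraint.

**Definition 1** *An SQPN $\mathcal{N}$ is an acyclic digraph in which each node is either* numeric*, with a given rational table, or* qualitative*, with a possibly empty set of influences and synergies. A qualitative root is called* ambiguous*, and its prior is arbitrary. We write $P\in\mathcal{N}$ if $P$ is the distribution of a Bayesian network obtained by giving each qualitative node a table that meets its constraints. The network is a* polytree *if its underlying undirected graph is acyclic.*

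Numbers are written in binary. As in de Campos and Cozman (2013), the input size SZ is at least the number of entries in any table.

**Definition 2** *A* query *consists of an SQPN $\mathcal{N}$, a node $Q$, and an observation $\mathbf{e}$ of some other nodes.* `SQPN-NEGINF` *asks whether $P(q^1|\mathbf{e})\le P(q^1)$ for all $P\in\mathcal{N}$ with $P(\mathbf{e})>0$.* `SQPN-POSINF` *asks the same with $\ge$. A distribution that violates the inequality is a* counterexample*.*

Exchanging the two states of $Q$ turns each problem into the other, so our proofs treat only `SQPN-NEGINF`. The tables of qualitative nodes range over the reals unless we speak of *finite precision*. In that variant their entries are rationals of at most $\mathrm{SZ}^c$ bits, for an arbitrary fixed $c\ge1$.

## Complexity Results

The first part of this section proves hardness and the second proves membership. The third part, on which neither proof depends, explains why membership needs a hypothesis.

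### Hardness with Multiple Observations

**Definition 3** *Given positive integers $a_1,\dots,a_n,b$,* `SUBSET-PRODUCT` *asks whether some $\mathbf{x}\in\{0,1\}^n$ makes $m(\mathbf{x})=\prod_i a_i^{x_i}$ equal to $b$.*

This is a standard NP-complete problem (Garey and Johnson 1979, who credit Yao). To recall why it is hard, take an instance $S_1,\dots,S_n\subseteq\{1,\dots,k\}$ of `EXACT-COVER` (Karp 1972) and label the elements with the first $k$ primes, which are $O(k\log k)$. Let $a_i$ be the product of the labels in $S_i$, and $b$ the product of all labels. By unique factorization, $m(\mathbf{x})=b$ exactly when the selected sets cover each element once.

**Theorem 4** `SQPN-NEGINF` *and* `SQPN-POSINF` *are coNP-hard on polytree SQPNs. This holds even if every node has at most two parents, every qualitative node is a root, and every observed node is a numeric root.*

**Proof** Take an instance of `SUBSET-PRODUCT`. For $i=1,\dots,n$, create an ambiguous root $X_i$ and two numeric roots $E_i,F_i$ with $P(e_i^1)=P(f_i^1)=1/a_i$. Add one deterministic node for each two-input gate of the formula
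$$Y=\bigwedge_{i=1}^n\big(X_i\Rightarrow(E_i\wedge F_i)\big).$$
Finally add a root $E_0$ with $P(e_0^1)=1/2$, and a node $Q$ with parents $Y,E_0$ and table
$$\begin{array}{ll}
P(q^1|y^1,e_0^1)=1/b, & \quad P(q^1|y^1,e_0^0)=1-1/b,\\[2pt]
P(q^1|y^0,e_0^1)=0, & \quad P(q^1|y^0,e_0^0)=1/b^2.
\end{array}$$
Every node other than $Q$ has exactly one child, so the graph is a polytree. The construction takes polynomial time. The observation is $\mathbf{e}=(e_0^1,e_1^1,\dots,e_n^1)$, which has positive probability.

Fix the roots $X_1,\dots,X_n$ at $\mathbf{x}$ and put $m=m(\mathbf{x})$. Then $Y=1$ exactly when $E_i=F_i=1$ for every $i$ with $x_i=1$. This has probability $1/m^2$ before the observation and $1/m$ after it. Averaged over $E_0$, the two rows of the table of $Q$ give $1/2$ and $1/(2b^2)$. Therefore
$$
P(q^1|\mathbf{x},\mathbf{e})-P(q^1|\mathbf{x})
=\frac{1}{bm}-\frac{1}{2m^2}-\Big(1-\frac1{m^2}\Big)\frac{1}{2b^2}
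=\frac{1-(m-b)^2}{2b^2m^2}. \tag{1}
$$
As $m$ and $b$ are integers, this is positive if and only if $m=b$.

Distinct roots are independent, so $P(\mathbf{x}|\mathbf{e})=P(\mathbf{x})$ for every $P\in\mathcal{N}$. Hence $P(q^1|\mathbf{e})-P(q^1)$ is the average of (1) with weights $P(\mathbf{x})$. If no $\mathbf{x}$ has $m(\mathbf{x})=b$, every such average is nonpositive. If some $\mathbf{x}$ does, the priors that put all their mass on it give a positive average. So `SQPN-NEGINF` answers YES exactly when `SUBSET-PRODUCT` answers NO. $\square$

### Membership in coNP

Call a query *separated* if no qualitative node is an ancestor both of $Q$ and of an observed node, where each node counts as its own ancestor. A query that observes only numeric roots is separated. This includes the queries of Theorem 4 and those built by de Campos and Cozman (2013).

Part (i) below is their membership argument with its hypothesis made explicit. Part (ii) adds the vertex argument familiar from credal networks (Fagiuoli and Zaffalon 1998).

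**Theorem 5** *On polytree SQPNs,* `SQPN-NEGINF` *and* `SQPN-POSINF` *are coNP-complete (i) for arbitrary queries under finite precision, and (ii) for separated queries with arbitrary real tables.*

**Proof** The reduction of Theorem 4 gives hardness in both cases, since its queries are separated and its counterexamples can be taken with priors $0$ and $1$.

A distribution $P\in\mathcal{N}$ is a counterexample exactly when
$$C=P(q^1,\mathbf{e})-P(q^1)P(\mathbf{e})>0.$$
Given rational tables, we can check their constraints and compute $C$ by belief propagation (Pearl 1988), in time polynomial in their length. This proves (i).

For (ii), each of the three probabilities in $C$ is affine in any one table. Also, the probability of an event depends only on the tables of ancestors of its variables. In a separated query, a qualitative table thus affects at most one of $P(q^1)$ and $P(\mathbf{e})$, so $C$ is affine in it. Each such table ranges over a polytope, and we can move the tables to vertices, one at a time, without decreasing $C$. The defining constraints have all coefficients in $\{0,\pm1\}$. By Cramer's rule, a vertex table with $D$ entries needs only $O(D\log(D+1))$ bits per entry. So if there is a counterexample, there is one of polynomial length. $\square$

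### Real-Valued Tables with Arbitrary Observations

Read literally, Theorem 11 of de Campos and Cozman (2013) also asserts membership for real tables and non-separated queries, with a counterexample $P$ as the certificate. The length of $P$ is not bounded there. We show that it has no polynomial bound, and that finding another certificate would settle an open problem.

Both constructions use a chain $Y_0\to Y_1\to\dots\to Y_n=Q$ whose root $Y_0$ is observed. For $i\ge1$, the node $Y_i$ also has an ambiguous root $X_i$ as a parent. This root has a second child $E_i$, observed to be $1$, with $P(e_i^1|x_i^1)=1$ and $P(e_i^1|x_i^0)=1/a_i$ for a positive integer $a_i$. Writing $p_i=P(x_i^1)$, Bayes' rule gives
$$P(x_i^1|\mathbf{e})=\frac{a_ip_i}{s_i},\qquad s_i=1+(a_i-1)p_i. \tag{2}$$
None of $Y_1,\dots,Y_n$ is observed or has an observed descendant. So after conditioning on $\mathbf{e}$, each of them keeps its table and its parents remain independent. Put
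$$u_i=P(y_i^1|\mathbf{e}),\qquad v_i=P(y_i^1),\qquad \delta_i=u_i-v_i.$$
A counterexample is then a choice of $p_1,\dots,p_n$ with $\delta_n>0$. The first construction uses the well-known device of repeated squaring.

**Theorem 6** *For each $n\ge1$ there is a polytree query with $4n+1$ nodes, at most three parents per node, and all numbers multiples of $1/4$, such that* `SQPN-NEGINF` *has a counterexample but every counterexample has a prior in the open interval $(0,\,2^{2-2^{n-1}})$. Every rational counterexample therefore takes $\Omega(2^n)$ bits.*

**Proof** Take all $a_i=2$, and give each $Y_i$ with $i\ge1$ a third parent $G_i$. Let $Y_0,G_1,\dots,G_n$ be uniform roots, all observed to be $1$, so that $v_0=\delta_0=1/2$. Set
$$P(y_i^1|Y_{i-1},X_i,G_i)=\frac{1+(3-2G_i)X_iY_{i-1}}{4}.$$
By (2),
$$v_i=\frac14+\frac{p_iv_{i-1}}{2},\qquad
u_i=\frac14+\frac{p_iu_{i-1}}{2(1+p_i)},\qquad
\delta_i=\frac{p_i(\delta_{i-1}-p_iv_{i-1})}{2(1+p_i)}.$$
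Thus $\delta_i>0$ exactly when $0<p_i<\delta_{i-1}/v_{i-1}$. Choosing $p_1,\dots,p_n$ in turn, each positive and small enough, gives a counterexample.

Conversely, $\delta_n>0$ forces every $\delta_i$ to be positive. Since $v_{i-1}\ge1/4$,
$$\delta_i\le p_i\big(\delta_{i-1}-p_i/4\big)\le\delta_{i-1}^2.$$
Hence $0<p_n<4\delta_{n-1}\le4\cdot2^{-2^{n-1}}$. $\square$

**Definition 7** *Given positive integers $a_1,\dots,a_n,k$,* `SQRT-SUM` *asks whether $\sum_i\sqrt{a_i}\ge k$.*

The complexity of this problem was raised by Garey, Graham, and Johnson (1976). It lies in the counting hierarchy (Allender et al. 2009), and a recent preprint lowers the level (Meiburg 2026). As far as we know, its membership in NP and its membership in coNP are both open.

**Theorem 8** `SQRT-SUM` *has a polynomial-time many-one reduction to* `SQPN-NEGINF` *on polytrees with at most two parents per node. Hence, if the latter is in coNP for real tables and arbitrary observations, so is* `SQRT-SUM`*.*

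**Proof** Let $A=\sum_i(a_i+1)$. We may assume $2k\le A$, since otherwise $2\sqrt{a_i}\le a_i+1$ shows that the answer is NO. Use the chain above with the given $a_i$. Set $P(y_0^0)=2k/A$ and observe $Y_0=0$, so that $A\delta_0=2k-A$. For $i\ge1$ set
$$P(y_i^1|Y_{i-1},X_i)=\frac{i\,Y_{i-1}+(a_i-1)X_i/A}{i+1}.$$
By linearity and (2),
$$(i+1)A\delta_i-iA\delta_{i-1}=(a_i-1)\Big(\frac{a_ip_i}{s_i}-p_i\Big)=a_i+1-s_i-\frac{a_i}{s_i}.$$
Summing over $i$ gives
$$(n+1)A\delta_n=2k-\sum_{i=1}^n\Big(s_i+\frac{a_i}{s_i}\Big).$$
The $s_i$ range independently over $[1,a_i]$, and $s_i+a_i/s_i$ attains its minimum $2\sqrt{a_i}$ at $s_i=\sqrt{a_i}$. So $\delta_n\le0$ for all $P\in\mathcal{N}$ exactly when $\sum_i\sqrt{a_i}\ge k$. $\square$

## Conclusion

The coNP-hardness of inference in binary polytree SQPNs follows from Equation (1), with no approximation and with two parents per node instead of three. The problems are coNP-complete under finite precision, and also for real tables when the query is separated. Membership for real tables and arbitrary observations is established neither here nor by the original argument, and it would imply that `SQRT-SUM` is in coNP. The exact complexity of that case is left for future work.
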